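\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cb}[1]{\boldsymbol{#1}}
\newcommand{\cpb}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\I}{\cb{I}}
\newcommand{\bw}{\cb{w}}
\newcommand{\tw}{\widetilde{\cb{w}}}
\newcommand{\bu}{\cb{u}}
\newcommand{\bx}{\cb{x}}
\newcommand{\by}{\cb{y}}
\newcommand{\bs}{\cb{s}}
\newcommand{\bR}{\cb{R}}
\newcommand{\bH}{\cb{H}}
\newcommand{\bQ}{\cb{Q}}
\newcommand{\bX}{\cb{X}}
\newcommand{\bY}{\cb{Y}}
\newcommand{\bU}{\cb{U}}
\newcommand{\bZ}{\cb{Z}}
\newcommand{\bT}{\cb{T}}
\newcommand{\bJ}{\cb{J}}
\newcommand{\bW}{\cb{W}}
\newcommand{\bDelta}{\cb{\Delta}}
\newcommand{\bSigma}{\cb{\Sigma}}
\newcommand{\bPi}{\cb{\Pi}}
\newcommand{\bGamma}{\cb{\Gamma}}
\newcommand{\bLambda}{\cb{\Lambda}}
\newcommand{\B}{\cpb{B}}
\newcommand{\G}{\cpb{G}}
\newcommand{\M}{\cpb{M}}
\newcommand{\K}{\cpb{K}}
\newcommand{\F}{\cpb{F}}
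\newcommand{\Nk}{\mathcal{N}_k}
\newcommand{\Mg}{M_{\nabla}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\vc}{vec}

\begin{document}

\title{A short analysis of the doubly-compressed\\ diffusion LMS algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The doubly-compressed diffusion LMS algorithm saves communication by transmitting only a few entries of each estimate and each gradient. Harrane, Flamary and Richard modeled its mean and mean-square behavior through a long term-by-term calculation. In this paper, we observe that the error increment is a product of three independent random matrices once the gradients are indexed by links. The whole model then follows from one elementary covariance identity. The derivation is exact and holds for every weighting matrix, whereas the original one approximates fourth-order moments and requires block diagonal weights. Next, we examine the step-size bound that accompanies the original model. We prove it when estimates are sent in full, and give counterexamples for every other level of compression. A replacement is proved for all levels, and is necessary and sufficient on these examples.
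\end{abstract}

\section{Introduction}

In an adaptive network, agents estimate a common parameter from streaming data by exchanging messages with their neighbors. Diffusion LMS is a standard algorithm for this task~\cite{sayed}. Its traffic can be cut by consulting fewer neighbors~\cite{rcd}, or by shortening the messages through projection~\cite{sayin} or entry selection~\cite{partial}. The doubly-compressed diffusion LMS (DCD) of Harrane, Flamary and Richard~\cite{conf,hfr} applies random entry selection to both estimates and gradients. The main result of~\cite{hfr} is an explicit model for its mean and mean-square behavior. To obtain it, the authors write the error increment as a sum of three dependent random matrices, and the noise gain as a sum of two. Squaring produces nine distinct expectations, which are evaluated one at a time by separating equal and unequal node indices. We know of no shorter derivation in the literature.

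Two ideas have made related analyses easier. On the one hand, when the error is multiplied by a product of independent matrices, the factors can be averaged successively. This is how Arablouei \emph{et al.}~\cite{rcd} separate a random combination step from the adaptation step. On the other hand, the second moment of a random factor splits into a mean part and a covariance part, as in the asynchronous networks of Zhao and Sayed~\cite{zhao}. For entry-selection matrices it is a Hadamard product, as noted by Qu and Richt\'arik~\cite[Cor.~3.1 and Lemma~3.4]{qu} and also used in~\cite{hfr}. The obstacle to combining these ideas for DCD is that both selections act inside the adaptation step, and the recursion in~\cite{hfr} does not display a product.

In this paper, we remove this obstacle by attaching one gradient to each link, self-loops included. Link variables are a familiar device in distributed optimization. Here they place each source of randomness in its own factor, so that none of the nine expectations has to be evaluated separately. We first recall the algorithm and the statements of~\cite{hfr}. Then, we derive the mean and mean-square models, together with a stability condition. Finally, we show that the step-size bound of~\cite{hfr} is false in general, which is why we prove a corrected version of it. No result of~\cite{hfr} is used in the proofs.

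\emph{Notation:} Vectors and matrices are set in boldface. We write $\otimes$ and $\odot$ for the Kronecker and entry-wise products, $(\cdot)^*$ for the conjugate transpose, $\rho(\cdot)$ for the spectral radius, and $\|\bx\|^2_{\bSigma}=\bx^\top\bSigma\bx$. The symbols $\prec$ and $\preceq$ refer to the usual order on symmetric matrices. The operators $\col$ and $\diag$ arrange blocks in a column and along a diagonal, and $\vc$ stacks the columns of a matrix. The neighborhood $\Nk$ of node $k$ contains $k$.

\section{The DCD algorithm and its known analysis}

\subsection{The DCD algorithm}

Each of $N$ nodes observes
\begin{equation}
d_k(i)=\bu_{k,i}^\top\bw^o+v_k(i)
\label{eq:data}
\end{equation}
where $\bw^o\in\mathbb{R}^L$ is unknown. The regressor $\bu_{k,i}$ has zero mean and covariance $\bR_{u_k}\succ0$. The noise $v_k(i)$ has zero mean and variance $\sigma_{v,k}^2$, and is independent of all the other noises, regressors and selections.

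At time $i$, node $k$ draws two diagonal binary matrices $\bH_{k,i}$ and $\bQ_{k,i}$, uniformly among those with $M$ and $\Mg$ ones, respectively. It sends the entries of its estimate selected by $\bH_{k,i}$. Each $\ell\in\Nk$ completes them with its own entries and computes the negative instantaneous gradient
\begin{equation}
\begin{split}
\by_{(k,\ell),i}=\bu_{\ell,i}\big[d_\ell(i)&-\bu_{\ell,i}^\top\bH_{k,i}\bw_{k,i-1}\\
&-\bu_{\ell,i}^\top(\I-\bH_{k,i})\bw_{\ell,i-1}\big].
\end{split}
\label{eq:y}
\end{equation}
For $\ell=k$ the selection cancels, so $\by_{(k,k),i}$ is the ordinary LMS direction $\bu_{k,i}[d_k(i)-\bu_{k,i}^\top\bw_{k,i-1}]$. Node $\ell$ returns the entries of~\eqref{eq:y} selected by $\bQ_{\ell,i}$, and node $k$ takes the others from its own LMS direction:
\begin{equation}
\begin{split}
\bw_{k,i}=\bw_{k,i-1}+\mu_k\sum_{\ell\in\Nk}c_{\ell k}\big[&\bQ_{\ell,i}\by_{(k,\ell),i}\\
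&+(\I-\bQ_{\ell,i})\by_{(k,k),i}\big].
\end{split}
\label{eq:dcd}
\end{equation}
Here $\mu_k>0$, and $\cb{C}=(c_{\ell k})$ is doubly stochastic with $c_{\ell k}=0$ for $\ell\notin\Nk$. This is DCD with identity combination matrix, the case analyzed in~\cite{hfr}. We set
\begin{equation}
p=M/L,\qquad q=\Mg/L,\qquad \theta=q(1-p)
\end{equation}
and $\bR_k=\sum_\ell c_{\ell k}\bR_{u_\ell}$. With $k$ running over the nodes, let
\begin{align*}
\tw_i&=\col\{\bw^o-\bw_{k,i}\}, & \bs_i&=\col\{\bu_{k,i}v_k(i)\},\\
\M&=\diag\{\mu_k\I_L\}, & \cpb{S}&=\diag\{\sigma_{v,k}^2\bR_{u_k}\},\\
\cpb{R}&=\diag\{\bR_k\}, & \cpb{R}_u&=\diag\{\bR_{u_k}\}.
\end{align*}

\subsection{The statements under study}

The analysis in~\cite[Sec.~III]{hfr} starts from a recursion $\tw_i=\B_i\tw_{i-1}-\G_i\bs_i$ and reaches three conclusions.

\emph{Mean model:} One has $\E\{\tw_i\}=\B\,\E\{\tw_{i-1}\}$, where
\begin{equation}
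\begin{split}
\B&=\I-\M\K,\\
\K&=pq\,\cpb{R}+(1-q)\cpb{R}_u+\theta(\cb{C}^\top\otimes\I_L)\cpb{R}_u.
\end{split}
\label{eq:B}
\end{equation}
The mean error tends to zero from every initial condition if and only if $\rho(\B)<1$.

\emph{Mean-square model:} For a symmetric weighting matrix $\bSigma$,
\begin{equation}
\E\|\tw_i\|^2_{\bSigma}=\E\|\tw_{i-1}\|^2_{\bSigma'}+\tr(\cb{\Theta}\cpb{S})
\label{eq:variance}
\end{equation}
with
\begin{equation}
\bSigma'=\E\{\B_i^\top\bSigma\B_i\},\qquad
\cb{\Theta}=\E\{\G_i^\top\bSigma\G_i\}.
\label{eq:targets}
\end{equation}
The substance of the result is the evaluation of~\eqref{eq:targets} in closed form, and of a matrix $\F$ such that $\vc(\bSigma')=\F\vc(\bSigma)$. In~\cite{hfr} this is done for block diagonal $\bSigma$, under the small step-size approximation
\begin{equation}
\E\{\bu_{k,i}\bu_{k,i}^\top\cb{P}\,\bu_{k,i}\bu_{k,i}^\top\}\approx\bR_{u_k}\cb{P}\bR_{u_k}.
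\label{eq:approx}
\end{equation}

\emph{Step-size bound:} It is asserted that $\rho(\B)<1$ if $\mu_k\lambda_{\max,k}<2$ for all $k$, where
\begin{equation}
\begin{split}
\lambda_{\max,k}={}&pq\,\lambda_{\max}(\bR_k)+p(1-q)\lambda_{\max}(\bR_{u_k})\\
&+\theta\max_{\ell\in\Nk}c_{\ell k}\lambda_{\max}(\bR_{u_\ell}).
\end{split}
\label{eq:oldbound}
\end{equation}

We shall prove both models, the second for arbitrary $\bSigma$ and without~\eqref{eq:approx}. We shall also prove that the step-size bound is valid for all networks if and only if $M=L$.

\section{Analysis over the links}

We work under the assumptions of~\cite{hfr}. As there, temporal whiteness is understood as independence over time.

\textbf{Assumption 1} The regressors $\bu_{k,i}$ are independent over $k$ and $i$. For the mean-square analysis, their fourth-order moments are finite and do not depend on $i$.

\textbf{Assumption 2} The matrices $\bH_{k,i}$ and $\bQ_{k,i}$, for all $k$ and $i$, are mutually independent and independent of the data.

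The initial estimates are deterministic, or square integrable and independent of the data and selections.

A \emph{link} is an ordered pair $(k,\ell)$ with $\ell\in\Nk$. Let $\bx$ have one block $\bx_k\in\mathbb{R}^L$ per node, and let $\by$ have one block $\by_{(k,\ell)}\in\mathbb{R}^L$ per link. We define four constant matrices by
\begin{align*}
[\bT\bx]_{(k,\ell)}&=\bx_\ell, & [\bDelta\bx]_{(k,\ell)}&=\bx_k-\bx_\ell,\\
[\bJ\by]_{(k,\ell)}&=\by_{(k,k)}, & [\bW\by]_k&=\mu_k\sum_{\ell\in\Nk}c_{\ell k}\by_{(k,\ell)}.
\end{align*}
Let $\cpb{H}_i$, $\cpb{Q}_i$ and $\bU_i$ be block diagonal, with respective blocks $\bH_{k,i}$, $\bQ_{\ell,i}$ and $\bu_{\ell,i}\bu_{\ell,i}^\top$ at link $(k,\ell)$. The completion of estimates and the completion of gradients are represented by
\begin{equation}
\bZ_i=\bT+\cpb{H}_i\bDelta,\qquad
\bX_i=\bW\bJ+\bW\cpb{Q}_i(\I-\bJ).
\label{eq:XZ}
\end{equation}
Indeed, stack the vectors~\eqref{eq:y} into $\by_i$. In view of~\eqref{eq:data}, equations~\eqref{eq:y} and~\eqref{eq:dcd} read
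\begin{equation*}
\by_i=\bU_i\bZ_i\tw_{i-1}+\bT\bs_i,\qquad \tw_i=\tw_{i-1}-\bX_i\by_i.
\end{equation*}
Hence $\tw_i=\B_i\tw_{i-1}-\G_i\bs_i$ with
\begin{equation}
\boxed{\;\B_i=\I-\bX_i\bU_i\bZ_i,\qquad \G_i=\bX_i\bT.\;}
\label{eq:factor}
\end{equation}
The factor $\bX_i$ involves only the gradient selections, $\bU_i$ only the regressors, and $\bZ_i$ only the estimate selections. Thus $\bX_i$, $\bU_i$, $\bZ_i$ and $\tw_{i-1}$ are mutually independent.

\subsection{Behavior in the mean}

The means of the three factors are
\begin{equation}
\begin{gathered}
\bX=\bW[q\I+(1-q)\bJ],\qquad \bZ=\bT+p\bDelta,\\
\bU=\diag\{\bR_{u_\ell}\}_{(k,\ell)}.
\end{gathered}
\label{eq:means}
\end{equation}
Since $\E\{\bs_i\}=0$, we obtain $\E\{\tw_i\}=(\I-\bX\bU\bZ)\E\{\tw_{i-1}\}$. The $k$-th block of $\bX\bU\bZ\bx$ is
\begin{equation*}
\mu_k\Big[q\sum_\ell c_{\ell k}\bR_{u_\ell}\big(p\bx_k+(1-p)\bx_\ell\big)+(1-q)\bR_{u_k}\bx_k\Big]
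\end{equation*}
so $\bX\bU\bZ=\M\K$. The powers of $\B$ tend to zero exactly when $\rho(\B)<1$, and the mean model is proved.

We now derive a stability condition by a Gershgorin-type argument applied to quadratic forms. Let $\cpb{D}=\diag\{\cb{D}_k\}$ be the block diagonal part of $\K$, and let $\cpb{E}=\diag\{\cb{E}_k\}$, where
\begin{align}
\cb{D}_k&=pq\,\bR_k+(1-q+\theta c_{kk})\bR_{u_k},\nonumber\\
\cb{E}_k&=\frac{\theta}{2}\sum_{\ell\neq k}c_{\ell k}(\bR_{u_\ell}+\bR_{u_k}).
\label{eq:E}
\end{align}
Their sum $\bLambda_k=\cb{D}_k+\cb{E}_k$ is the convex combination
\begin{equation}
\bLambda_k=\alpha\bR_k+(1-\alpha)\bR_{u_k},\qquad \alpha=q(1+p)/2.
\label{eq:Lambda}
\end{equation}
The off-diagonal blocks of $\K$ are $\theta c_{\ell k}\bR_{u_\ell}$. For any complex vector $\bx$, the inequality $2|\cb{a}^*\bR\cb{b}|\le\cb{a}^*\bR\cb{a}+\cb{b}^*\bR\cb{b}$, valid for $\bR\succeq0$, gives
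\begin{align}
|\bx^*(\K-\cpb{D})\bx|
&\le\frac{\theta}{2}\sum_{k}\sum_{\ell\neq k}c_{\ell k}\big(\bx_k^*\bR_{u_\ell}\bx_k+\bx_\ell^*\bR_{u_\ell}\bx_\ell\big)\nonumber\\
&=\bx^*\cpb{E}\bx.
\label{eq:offdiag}
\end{align}
The equality holds because the off-diagonal entries of row $\ell$ and of column $\ell$ of $\cb{C}$ have the same sum. Suppose that
\begin{equation}
\boxed{\;2\cb{E}_k\prec\bLambda_k\quad\text{and}\quad\mu_k\lambda_{\max}(\bLambda_k)<2\quad\text{for all }k\;}
\label{eq:newbound}
\end{equation}
that is, $\cpb{E}\prec\cpb{D}$ and $\cpb{D}+\cpb{E}\prec2\M^{-1}$. Let $\B\bx=z\bx$ with $\bx^*\M^{-1}\bx=1$, and put $d=\bx^*\cpb{D}\bx$ and $e=\bx^*\cpb{E}\bx$. Then $z=1-\bx^*\K\bx$, $e<d$ and $d+e<2$. By~\eqref{eq:offdiag},
\begin{equation*}
|z|\le|1-d|+e<1.
\end{equation*}
Therefore \emph{condition~\eqref{eq:newbound} implies $\rho(\B)<1$}.

If $M=L$, then $\cb{E}_k=0$ and $\alpha=q$, so $\lambda_{\max}(\bLambda_k)\le\lambda_{\max,k}$ by convexity of the largest eigenvalue. This proves the step-size bound of~\cite{hfr} in that case. More generally,
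\begin{equation*}
\begin{split}
\bLambda_k-2\cb{E}_k={}&\frac{q(3p-1)}{2}\sum_{\ell\neq k}c_{\ell k}\bR_{u_\ell}\\
&+\Big[1-\frac{q(3-p)}{2}(1-c_{kk})\Big]\bR_{u_k}.
\end{split}
\end{equation*}
The first inequality in~\eqref{eq:newbound} is thus automatic, whatever the network and the covariances, when $p\ge1/3$ and $q(3-p)<2$.

\subsection{Behavior in the mean square}

Expand $\|\B_i\tw_{i-1}-\G_i\bs_i\|^2_{\bSigma}$. The cross term has zero mean, being linear in the noises $v_k(i)$ with coefficients independent of them. Moreover, $\B_i$ is independent of $\tw_{i-1}$, $\G_i$ is independent of $\bs_i$, and $\E\{\bs_i\bs_i^\top\}=\cpb{S}$. This standard argument~\cite{sayed} gives~\eqref{eq:variance}. To evaluate~\eqref{eq:targets}, we compute the second moment of each factor in~\eqref{eq:factor}.

Both matrices in~\eqref{eq:XZ} have the form $\bY=\bY_0+\bY_1\diag\{\cb{\xi}\}\bY_2$, where only the vector $\cb{\xi}$ is random. Let $\bGamma$ be its covariance matrix and $\bar{\bY}=\E\{\bY\}$. For every constant matrix $\bPi$,
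\begin{equation}
\E\{\bY^\top\bPi\bY\}=\bar{\bY}^\top\bPi\bar{\bY}+\bY_2^\top\big[\bGamma\odot(\bY_1^\top\bPi\bY_1)\big]\bY_2.
\label{eq:identity}
\end{equation}
To see this, write $\bY=\bar{\bY}+\bY_1\diag\{\cb{\eta}\}\bY_2$ with $\cb{\eta}=\cb{\xi}-\E\{\cb{\xi}\}$. The terms linear in $\cb{\eta}$ have zero mean, and $\diag\{\cb{\eta}\}\cb{P}\diag\{\cb{\eta}\}=(\cb{\eta}\cb{\eta}^\top)\odot\cb{P}$ for any $\cb{P}$.

Each diagonal entry of $\bH_{k,i}$ has variance $p(1-p)$. These $L$ entries are exchangeable and have a constant sum, so two distinct ones have covariance $-p(1-p)/(L-1)$. The same holds for $\bQ_{\ell,i}$ with $q$ in place of $p$, and distinct nodes select independently. Let $\cb{\Omega}$ be the $L\times L$ matrix with diagonal entries $1$ and off-diagonal entries $-1/(L-1)$. The covariance matrices of the diagonals of $\cpb{H}_i$ and $\cpb{Q}_i$ therefore have blocks
\begin{equation}
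\begin{split}
[\bGamma_H]_{(k,\ell),(m,n)}&=\delta_{km}\,p(1-p)\,\cb{\Omega},\\
[\bGamma_Q]_{(k,\ell),(m,n)}&=\delta_{\ell n}\,q(1-q)\,\cb{\Omega}
\end{split}
\label{eq:Gamma}
\end{equation}
where $\delta$ is the Kronecker symbol. By~\eqref{eq:identity}, the maps $\Phi_Q(\bSigma)=\E\{\bX_i^\top\bSigma\bX_i\}$ and $\Phi_H(\bPi)=\E\{\bZ_i^\top\bPi\bZ_i\}$ are
\begin{align}
\Phi_Q(\bSigma)&=\bX^\top\bSigma\bX\nonumber\\
&\quad+(\I-\bJ)^\top\big[\bGamma_Q\odot(\bW^\top\bSigma\bW)\big](\I-\bJ),\label{eq:PhiQ}\\
\Phi_H(\bPi)&=\bZ^\top\bPi\bZ+\bDelta^\top(\bGamma_H\odot\bPi)\bDelta.\label{eq:PhiH}
\end{align}

The remaining map $\Phi_u(\bPi)=\E\{\bU_i\bPi\bU_i\}$ acts on each block separately. By Assumption~1, it replaces the block $\cb{P}$ in position $((k,\ell),(m,n))$ by
\begin{equation}
\begin{cases}
\bR_{u_\ell}\cb{P}\bR_{u_n}&\text{if }\ell\neq n,\\
\E\{\bu_{\ell,i}\bu_{\ell,i}^\top\cb{P}\,\bu_{\ell,i}\bu_{\ell,i}^\top\}&\text{if }\ell=n.
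\end{cases}
\label{eq:Phiu}
\end{equation}
The second line is the fourth-order moment of a single regressor, which is part of the data model. For Gaussian regressors it equals $\bR_{u_\ell}(\cb{P}+\cb{P}^\top)\bR_{u_\ell}+\tr(\bR_{u_\ell}\cb{P})\bR_{u_\ell}$.

Now substitute~\eqref{eq:factor} into~\eqref{eq:targets}. The quadratic term of $\B_i^\top\bSigma\B_i$ is $\bZ_i^\top\bU_i\bX_i^\top\bSigma\bX_i\bU_i\bZ_i$. By independence, we may average it over $\bX_i$, then $\bU_i$, then $\bZ_i$. The other terms have mean $\bSigma-(\I-\B)^\top\bSigma-\bSigma(\I-\B)$. We conclude that
\begin{equation}
\boxed{\;
\begin{aligned}
\bSigma'&=\B^\top\bSigma+\bSigma\B-\bSigma+\Phi_H\big(\Phi_u(\Phi_Q(\bSigma))\big),\\
\cb{\Theta}&=\bT^\top\Phi_Q(\bSigma)\,\bT.
\end{aligned}\;}
\label{eq:main}
\end{equation}
For the vector form, write $\bY^{[2]}=(\bY\otimes\bY)^\top$, so that $\vc(\bY^\top\bPi\bY)=\bY^{[2]}\vc(\bPi)$. Then $\vc(\bSigma')=\F\vc(\bSigma)$ with
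\begin{equation}
\F=\I\otimes\B^\top+\B^\top\otimes\I-\I+\F_H\F_u\F_Q
\label{eq:F}
\end{equation}
where $\F_u=\E\{\bU_i\otimes\bU_i\}$ is the matrix of~\eqref{eq:Phiu}, and
\begin{align*}
\F_Q&=\bX^{[2]}+(\I-\bJ)^{[2]}\diag\{\vc(\bGamma_Q)\}\,\bW^{[2]},\\
\F_H&=\bZ^{[2]}+\bDelta^{[2]}\diag\{\vc(\bGamma_H)\}.
\end{align*}
This completes the proof of the mean-square model.

In the notation of~\cite{hfr}, the composition in~\eqref{eq:main} is the whole sum $\sum_{j=1}^6\cb{P}_j+\cb{P}_2^\top+\cb{P}_3^\top+\cb{P}_5^\top$, and $\cb{\Theta}=\cb{\Theta}_1+\cb{\Theta}_2+\cb{\Theta}_2^\top+\cb{\Theta}_3$.\footnote{We mean the expectations that define these terms. Their printed expansions contain misprints; for instance, that of $\cb{P}_{5,3}$ lacks a factor $\Mg/L$.} Approximation~\eqref{eq:approx} amounts to replacing $\Phi_u(\bPi)$ by $\bU\bPi\bU$, or $\F_u$ by $\bU\otimes\bU$. Since $\bX\bU\bZ=\I-\B$, the approximate model calculated in the appendix of~\cite{hfr} reduces to
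\begin{equation}
\begin{split}
\bSigma'\approx{}&\B^\top\bSigma\B+\bZ^\top\bU\big[\Phi_Q(\bSigma)-\bX^\top\bSigma\bX\big]\bU\bZ\\
&+\bDelta^\top\big[\bGamma_H\odot(\bU\Phi_Q(\bSigma)\bU)\big]\bDelta.
\end{split}
\end{equation}

No structure was imposed on $\bSigma$. This matters because, for $\theta>0$, the matrix $\bSigma'$ is in general not block diagonal even if $\bSigma$ is. With~\eqref{eq:main}, relation~\eqref{eq:variance} can be iterated exactly. Starting from $\bSigma=\I/N$ or $\bSigma=\cpb{R}_u/N$ gives the network mean-square deviation or excess mean-square error at every time.

These learning curves converge for small step-sizes whenever $2\cb{E}_k\prec\bLambda_k$ for all $k$. Indeed, write $\B_i=\I-\M\K_i$, where $\K_i$ has mean $\K$ and does not involve the step-sizes. For $\bSigma=\M^{-1}$, inequality~\eqref{eq:offdiag} gives
\begin{equation*}
\bSigma'\preceq\M^{-1}-2(\cpb{D}-\cpb{E})+\big(\max_k\mu_k\big)\,\E\{\K_i^\top\K_i\}.
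\end{equation*}
If $\max_k\mu_k$ is small enough, then $\bSigma'\preceq\gamma\M^{-1}$ for some $\gamma\in(0,1)$. The linear map $\bSigma\mapsto\bSigma'$ preserves order, and every symmetric matrix lies between two multiples of $\M^{-1}$. Its iterates therefore decay geometrically, and the series obtained by iterating~\eqref{eq:variance} converges.

\section{Examples}

We now test the two stability conditions on networks whose relevant eigenvalues are explicit. Take the complete bipartite graph with $n\ge1$ nodes on each side, and the Metropolis weights $c_{\ell k}=1/(n+1)$ for $\ell\in\Nk$. Let $\bR_{u_k}=\I_L$ and $\mu_k=\mu$ for all $k$. By~\eqref{eq:B},
\begin{equation*}
\B=\I-\mu\big[(1-\theta)\I_N+\theta\cb{C}\big]\otimes\I_L.
\end{equation*}
The all-one vector, and the vector equal to $1$ on one side and $-1$ on the other, are eigenvectors of $\cb{C}$ with eigenvalues $1$ and $(1-n)/(1+n)$. Hence $\B$ has the eigenvalues
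\begin{equation}
z_1=1-\mu,\qquad z_2=1-\mu\Big(1-\frac{2n\theta}{n+1}\Big).
\label{eq:eigs}
\end{equation}

\subsubsection{Example 1}
Let $M<L$ and let $\Mg$ be arbitrary. Then~\eqref{eq:oldbound} gives $\lambda_{\max,k}=p+\theta/(n+1)<1$. The bound of~\cite{hfr} thus admits some $\mu>2$, for which $|z_1|>1$. \emph{It fails for every choice of $(L,M,\Mg)$ with $M<L$.} For instance, with $n=1$ and the values $(5,3,1)$ of the first experiment in~\cite{hfr}, it admits all $\mu<3.125$, although $\mu=3$ gives $z_1=-2$. The argument in~\cite{hfr} bounds the block maximum norm of $\B$ by the largest norm of a single block. This is valid for block diagonal matrices, but not in general.

\subsubsection{Example 2}
Let $(L,M,\Mg)=(5,1,4)$ and $n=7$. Then $\theta=0.64$ and $z_2=1+0.12\mu$, so the algorithm is unstable in the mean for every $\mu>0$. No positive upper bound on the step-sizes can therefore suffice by itself, and a requirement such as the first inequality in~\eqref{eq:newbound} is unavoidable. That cooperation can destabilize individually stable nodes was shown for consensus strategies by Tu and Sayed~\cite{tu}.

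\subsubsection{Example 3}
For any $n$, $L$, $M$ and $\Mg$, we have $\bLambda_k=\I_L$ and $\cb{E}_k=\frac{n\theta}{n+1}\I_L$. Condition~\eqref{eq:newbound} becomes $2n\theta<n+1$ and $\mu<2$. If the first inequality fails then $z_2\ge1$, and if the second fails then $z_1\le-1$. On this family, \eqref{eq:newbound} is thus necessary as well as sufficient. We do not claim necessity for general networks.

\section{Conclusion}

Indexing gradients by links turns the error increment of DCD into a product of three independent matrices. Multiplying their means gave the mean model of~\cite{hfr}. Composing their second moments gave its mean-square model, exactly and for all weighting matrices. We also showed that the accompanying step-size bound holds for all networks only when estimates are uncompressed, and we proved a condition valid at every compression level. As in~\cite{hfr}, the analysis concerns the identity combination matrix. With a general combination step, the matrices $\bH_{k,i}$ are used twice per iteration and the factors are no longer independent.

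\end{document}
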